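# Minimax radii of goodness-of-fit testing with multiplicative measurement error under weak moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test a simple hypothesis on the density of a positive random variable that is observed with multiplicative noise. Johannes and Neubert (2025) bounded the radius of testing from above, assuming at least four moments of a power of the observations. For ordinary smooth errors and Mellin–Sobolev alternatives, we determine the order of the minimax radius for every moment order $p>1$ and every tail index $r>p$ of the null. The radius is the maximum of two terms, one governed by $r$ and one by $p$. This gives the exact conditions under which the known rate holds, and new rates when they fail. A data-driven test attains these rates up to an iterated logarithm in the first term, and this loss is unavoidable. For general errors and regularity classes, we show that the non-asymptotic bounds of Johannes and Neubert hold under two moments and without their deterioration factor.

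## 1 Introduction

Suppose that we observe $n$ independent copies of $Y=XU$, where $X$ and $U$ are independent and positive. The density $\varphi$ of $U$ is known and the density $f$ of $X$ is not. The observations then have density
$$g(y)=\int_0^\infty f(x)\varphi(y/x)x^{-1}dx .$$
Given a density $f_o$, we want to decide between $H_0\colon f=f_o$ and $H_1\colon f\ne f_o$.

Uniform $U$ gives the multiplicative censoring model of Vardi (1989). Mellin transform methods for estimating $f$ were developed by Belomestny and Goldenshluger (2020) and Brenner Miguel et al. (2021). Neubert et al. (2024) treat quadratic functionals.

Minimax testing goes back to Ingster (1993). The iterated logarithm paid for adaptation appears in Spokoiny (1996) and Ingster (2000). Additive errors are treated by Butucea (2007) and Butucea et al. (2009), and circular errors by Schluttenhofer and Johannes (2020). The lower bounds for additive errors assume a null with polynomial tails. Applied to $\log X$, this would exclude all non-trivial moments of $X$. For direct observations, Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2021) show how the tail of the null affects the radius.

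The closest work is Johannes and Neubert (2025), abbreviated JN. They measure separation by a weighted $L^2$-norm of the Mellin transform on a line $\operatorname{Re}z=c$, and prove upper bounds for a spectral cut-off test and for a Bonferroni max-test. Their bounds require at least four moments of $Y^{c-1}$. For regularity $s$, a separation norm of order $a$ and ill-posedness $\sigma$, their squared radius has order $n^{-4(s-a)/(4s+4\sigma+1)}$. They give no lower bound. The moment condition is a real restriction: for the ordinary $L^2$-distance it excludes multiplicative censoring, whatever the null.

Our main result, Theorem 6.1, settles the role of the moments in this scale. Let $Y^{c-1}$ have tail index $r$ under the null and a bounded moment of order $p\in(1,r)$ under the alternative. Under the assumptions of Section 2, and for $a>-1/2$, the squared minimax radius has order
$$\Big(\frac{\ell_n}{n}\Big)^{\frac{4(s-a)}{2\vartheta s+4\sigma+1}}\ \vee\ n^{-\left(1-\frac1p\right)\frac{4(s-a)}{2s+1}},\qquad \vartheta=2\vee\frac r{r-1}.$$
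Here $\ell_n=1$ unless $r=2$, when it is an explicit power of $\log n$. The test that attains this radius damps large values of $Y^{c-1}$ at a level depending on the frequency. Its analysis uses the positivity of $f$ to control high frequencies in the tail by lower ones.

Section 2 introduces the testing task and the statistics, and Section 3 bounds their quantiles. Upper and lower bounds follow in Sections 4 and 5 and are combined in Section 6. Technical lemmas are in the appendix.

## 2 Methodology

**Mellin transform.** Fix $c\in\mathbb R$ and put $b=c-1$. Let $\mathscr D$ be the set of densities on $(0,\infty)$ that lie in $L^1(x^{c-1}dx)\cap L^2(x^{2c-1}dx)$, and write
$$\mathcal M_c[h](t)=\int_0^\infty x^{b+2\pi it}h(x)\,dx.$$
The density of $Y$ under the null is $g_o$.

**Assumption A1.** The densities $f_o$ and $\varphi$ belong to $\mathscr D$. The functions $\mathrm w>0$ and $\mathrm s\ge1$ on $\mathbb R$ are even and measurable, and $\mathrm w/\mathrm s$ is non-increasing on $[0,\infty)$. The transform $\mathcal M_c[\varphi]$ has no zero, and $\mathrm w/\mathcal M_c[\varphi]$ is locally bounded.

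**Goodness-of-fit testing task.** As in JN, separation is measured by $q^2(h)=\int|\mathcal M_c[h]|^2\mathrm w^2$. Fix $R,v>0$. The alternative $H_1(p,\mathrm s,\rho)$ consists of all $f\in\mathscr D$ with
$$\mathbb E_fY^{pb}\le v,\qquad \|\mathrm s\,\mathcal M_c[f-f_o]\|_2\le R,\qquad q^2(f-f_o)\ge\rho^2 .$$
JN take $p=4$. The risk of a test $\Delta$ is
$$\mathcal R(\Delta\mid p,\mathrm s,\rho)=\mathbb P_{f_o}(\Delta=1)+\sup_{f\in H_1(p,\mathrm s,\rho)}\mathbb P_f(\Delta=0).$$
We allow randomised tests. Rejecting when the conditional rejection probability given the data exceeds $1/2$ removes the randomisation and at most doubles the risk.

**Logarithmic coordinates.** The moment condition is void for $c=1$. For $c\neq1$ put $\tilde X=b\log X$, $\tilde U=b\log U$ and $\tilde Y=\tilde X+\tilde U$. Their densities are $\tilde f$, $\tilde\varphi$ and $\tilde g=\tilde f*\tilde\varphi$, where $*$ is additive convolution. We write $\hat h(t)=\int e^{itu}h(u)du$, $\langle t\rangle=(1+t^2)^{1/2}$ and
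$$\Phi(z)=\mathbb Ee^{z\tilde U},\qquad \|h\|_{k,m}^2=\int|\hat h(t)|^2(1+t^2/k^2)^m\,dt .$$
Thus $\|\cdot\|_{1,m}$ is the Sobolev norm of order $m$.

**Assumption A2.** We have $c\ne1$, and $|\Phi(x+it)|\asymp\langle t\rangle^{-\sigma}$ uniformly in $x\in[0,1]$. Moreover, $\mathrm w(t)\asymp\langle t\rangle^a$ with $a>-\sigma-1/4$, and $\mathrm s(t)=\langle t\rangle^s$ with $s\in[s_1,s_2]$, where $a\vee0<s_1<s_2$.

This is the ordinary smooth case of JN, with the decay required on the strip between the Mellin lines $1$ and $c$. The condition $\varphi\in\mathscr D$ forces $\sigma>1/2$. Under A2 we write $s$ in place of $\mathrm s$. Constants implied by $\lesssim$ and $\asymp$ may depend on the fixed quantities of the problem and on the prescribed risk, but not on $n$, $f$ or $s\in[s_1,s_2]$.

With $d=\tilde f-\tilde f_o$ we have $\mathcal M_c[f-f_o](t)=\widehat{e^ud}(2\pi t/b)$. Hence
$$q(f-f_o)\asymp\|e^ud\|_{1,a},\qquad\|\mathrm s\,\mathcal M_c[f-f_o]\|_2\asymp\|e^ud\|_{1,s}.\tag{2.1}$$

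**Assumption A3.** There are $r>1$, $\kappa\ge0$ and $u_0\ge1$, with $\kappa=0$ unless $r=2$, such that $\tilde f_o(u)+\tilde g_o(u)\lesssim u^\kappa e^{-ru}$ for $u\ge u_0$.

In particular, $\mathbb E_{f_o}Y^{pb}<\infty$ for $1\le p<r$. We set
$$\bar r=r\wedge2,\qquad\vartheta=\frac{\bar r}{\bar r-1},\qquad p'=\frac p{p-1},\qquad \ell_n=\begin{cases}(\log n)^{\kappa+1/2},&r=2,\\1,&r\neq2.\end{cases}$$
The last assumption is used only for lower bounds.

**Assumption A4.**

(i) The support $\mathcal S$ of $\tilde U$ is an interval. There are $x_-\le0\le x_+$ with $\Phi(x_\pm)<\infty$ and $|\Phi(x_\pm+it)|\lesssim\langle t\rangle^{-\sigma}$ such that, for each fixed $\delta>0$,
$$\mathbb P(|\tilde U-y|\le\delta)\gtrsim(e^{2x_-y}+e^{2x_+y})^{-1},\qquad y\in\mathcal S.$$

(ii) The density $\tilde f_o$ is bounded away from zero on some open interval. If $r\le2$, then $\tilde g_o(u)\gtrsim u^\kappa e^{-ru}$ and $\tilde f_o(u)\gtrsim e^{-r_1u}$ for $u\ge u_0$. Here $r_1=r$ if $r<2$, and $r_1>0$ is arbitrary if $r=2$.

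**Illustration 2.1.** Let $U\sim\mathrm{Beta}(\alpha,\sigma)$ with $\sigma>1/2$ and $\alpha+b>0$. Then $\Phi(z)$ is a multiple of $\Gamma(\alpha+bz)/\Gamma(\alpha+\sigma+bz)$. By Stirling's formula, the conditions on the error in A2 and A4(i) hold with $\{x_-,x_+\}=\{0,-\alpha/(2b)\}$. This covers uniform errors. Passing to $1/U$ covers Pareto errors.

**Test statistic.** Let $V$ be a measurable map from $(0,\infty)$ into a real separable Hilbert space. A complex $L^2$-space is regarded as real by taking the real part of its inner product. Simulate $Y_1',\dots,Y_n'$ from $g_o$ and put $D_i=V(Y_i)-V(Y_i')$. For $\varepsilon\in\{\pm1\}^n$ let
$$S(\varepsilon)=\frac1{n(n-1)}\sum_{i\ne j}\varepsilon_i\varepsilon_j\langle D_i,D_j\rangle .$$
For $\alpha\in(0,1)$, let $\tau(\alpha)$ be the smallest number that $S(\varepsilon)$ exceeds for at most $\alpha2^n$ sign vectors. With $\hat S=S(1,\dots,1)$, define
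$$\Delta_{V,\alpha}=\mathbb 1\{\hat S>\tau(\alpha)\}.$$
This is the wild bootstrap calibration of kernel two-sample tests; see Fromont et al. (2013) and Schrab et al. (2023).

## 3 Bounds for the quantiles of the test statistic

This section provides the probabilistic tools. For a signed density $h$ put $\Sigma[h]=\int V(y)\otimes V(y)\,h(y)dy$, and let $L_\alpha=2+\log(1/\alpha)$.

**Proposition 3.1** (Null hypothesis). *For $n\ge2$ we have $\mathbb P_{f_o}(\Delta_{V,\alpha}=1)\le\alpha$.*

*Proof.* Under the null, replacing $(D_i)$ by $(\varepsilon_iD_i)$ preserves the joint law. It leaves $\tau(\alpha)$ unchanged and turns $\hat S$ into $S(\varepsilon)$. So $\mathbb P_{f_o}(\hat S>\tau(\alpha))=\mathbb P_{f_o}(S(\varepsilon)>\tau(\alpha))$ for every $\varepsilon$. Now average over $\varepsilon$. ∎

**Proposition 3.2** (Alternative). *There is an absolute constant $C_0$ with the following property. Let $n\ge2$, $\beta\in(0,1)$ and $\int\|V\|^2(g+g_o)<\infty$. If $\mu=\int V\,(g-g_o)$ satisfies*
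$$\|\mu\|^2>\frac{C_0}\beta N,\qquad N=\frac{\sqrt{L_\alpha}\,\|\Sigma[g+g_o]\|_{HS}+L_\alpha\|\Sigma[g+g_o]\|_{op}}n,\tag{3.1}$$
*then $\mathbb P_f(\Delta_{V,\alpha}=0)\le\beta$.*

*Proof.* The operator $\Sigma=\mathbb E\,D_1\otimes D_1$ satisfies $0\le\Sigma\le2\Sigma[g+g_o]$. Markov's inequality gives $\tau(\alpha)\le e(\mathbb E_\varepsilon|S(\varepsilon)|^{L_\alpha})^{1/L_\alpha}$. By Lemma B.2, $\mathbb E\,\tau(\alpha)_+\le CN$ for an absolute constant $C$.

Next, $\mathbb E\hat S=\|\mu\|^2$, and the variance formula for U-statistics gives
$$\operatorname{Var}\hat S\le\frac{4\langle\Sigma\mu,\mu\rangle}n+\frac{4\|\Sigma\|_{HS}^2}{n^2}\le8N\|\mu\|^2+16N^2 .$$
Acceptance implies $\tau(\alpha)\ge\|\mu\|^2/2$ or $\hat S\le\|\mu\|^2/2$. Its probability is therefore at most $(2C+32)N/\|\mu\|^2+64N^2/\|\mu\|^4$, which is below $\beta$ if $C_0$ is large. ∎

## 4 Upper bounds for the radius of testing

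### 4.1 *General errors and two moments*

We begin in the full generality of JN. Let $\lambda_k=\mathbb 1_{[-k,k]}\mathrm w/\mathcal M_c[\varphi]$. For a finite set $\mathcal K\subset\mathbb N$ and $\Lambda=1+\log|\mathcal K|$, their radius is
$$\mathrm r_{\mathcal K,\mathrm s}^2=\min_{k\in\mathcal K}\Big(\frac{\mathrm w^2(k)}{\mathrm s^2(k)}\vee\frac{\sqrt\Lambda\,\|\lambda_k\|_4^2}n\vee\frac{\Lambda\|\lambda_k\|_\infty^2}n\Big).$$
Let $\Delta_{\mathcal K}$ be the maximum over $k\in\mathcal K$ of the tests $\Delta_{V,\alpha}$ with $V(y)(t)=\lambda_k(t)y^{b+2\pi it}$ and $\alpha=\gamma/(2|\mathcal K|)$.

**Proposition 4.1** (Two moments suffice). *Assume A1. Let $v_o=\mathbb E_{f_o}Y^{2b}$ and $C_\varphi=1\vee(\|x^{2c-1}\varphi\|_\infty/\mathbb EU^{2b})$ be finite. There is an absolute constant $C_1$ such that, for all $n\ge2$, $\gamma\in(0,1)$ and $A^2\ge R^2+C_1C_\varphi(v+v_o)L_\gamma/\gamma$,*
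$$\mathcal R(\Delta_{\mathcal K}\mid2,\mathrm s,A\,\mathrm r_{\mathcal K,\mathrm s})\le\gamma .$$

*Proof.* The level is at most $\gamma/2$ by Proposition 3.1. Let $k$ attain the minimum and let $f$ be in the alternative. Then
$$\|\mu\|^2=\int_{-k}^k|\mathcal M_c[f-f_o]|^2\mathrm w^2\ge q^2(f-f_o)-R^2\frac{\mathrm w^2(k)}{\mathrm s^2(k)}\ge(A^2-R^2)\,\mathrm r^2_{\mathcal K,\mathrm s}.$$
The formula for $g$ gives $y^{2c-1}g(y)\le C_\varphi\mathbb E_fY^{2b}$, and likewise for $g_o$. Apply Lemma C.1 with $u=2\pi\log y$ and $\nu=y^{2c-1}(g+g_o)(y)/(2\pi)$. Since $\|\nu\|_1\le v+v_o$ and $2\pi\|\nu\|_\infty\le C_\varphi(v+v_o)$,
$$\|\Sigma[g+g_o]\|_{HS}\le C_\varphi(v+v_o)\|\lambda_k\|_4^2,\qquad\|\Sigma[g+g_o]\|_{op}\le C_\varphi(v+v_o)\|\lambda_k\|_\infty^2 .$$
As $L_\alpha\le2L_\gamma\Lambda$, condition (3.1) holds with $\beta=\gamma/2$. ∎

Propositions 4.1 and 5.2 of JN need four moments under the alternative and $2m\ge4$ moments under the null. Their squared radius for the max-test also carries a factor of order $1\vee\sqrt k\,|\mathcal K|^{1/(m-1)}\Lambda^2/n$, which is absent here.

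### 4.2 *A damped max-test*

Assume A1–A3 from now on. For an effective sample size $x$ define
$$k_{1,s}(x)=(x/\ell_n)^{\frac2{2\vartheta s+4\sigma+1}},\qquad\rho_{1,s}(x)=k_{1,s}(x)^{-(s-a)},$$
$$k_{2,s}=n^{\frac2{p'(2s+1)}},\qquad\rho_{2,s}^2=n^{-2/p'}\int_0^{k_{2,s}}\langle t\rangle^{2a}dt .$$
Put $n_*=n/\sqrt{\log\log n}$.

We replace the weight $y^b=e^u$ in the empirical Mellin transform by
$$W_T(u)=\frac{Te^u}{T+e^u}.$$
Let $\mathcal K=\{1,2,4,\dots\}$ be a finite dyadic grid, and let $\Lambda_k\ge1$ satisfy $\sum_{k\in\mathcal K}e^{-\Lambda_k}\le1$. For $k\in\mathcal K$ set
$$\zeta_k=\frac{\ell_nk^{2\sigma}(\sqrt{\Lambda_kk}+\Lambda_k)}n,\qquad T_k=\ell_n\zeta_k^{-1/\bar r},$$
and set $T_0=n^{1/\bar r}(\log n)^{\kappa+1}$. With $u=b\log y$, define
$$V_k(y)(t)=\frac{W_{T_k}(u)e^{itu}}{(1+t^2/k^2)^{1/2}},\qquad V_0(y)=\chi(u):=1\wedge\frac{e^{2u}}{T_0^2}.$$
The statistics are explicit, because $\langle V_k(y),V_k(y')\rangle=\pi k\,W_{T_k}(u)W_{T_k}(u')e^{-k|u-u'|}$. The damped max-test is
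$$\Delta_{V_0,\gamma/4}\ \vee\ \max_{k\in\mathcal K}\Delta_{V_k,\,\gamma e^{-\Lambda_k}/4}.$$
We use two versions of it.

- **Known regularity, $\Delta_s$.** The grid ends at the largest power of two $k_*\le k_{1,s}(n)$, and $\Lambda_k=1+\log_2(k_*/k)$.
- **Data-driven, $\Delta_*$.** The grid consists of all powers of two up to $n$, and $\Lambda_k=1+\log|\mathcal K|$. This test does not depend on $s$, $R$, $p$, $v$ or $\mathrm w$.

**Proposition 4.2** (Radius of the damped max-test). *Assume A1–A3, and let $1<p<r$ and $\gamma\in(0,1)$. There is $A<\infty$ such that, for all large $n$ and all $s\in[s_1,s_2]$,*
$$\mathcal R\big(\Delta_s\mid p,s,A(\rho_{1,s}(n)\vee\rho_{2,s})\big)\le\gamma,\qquad\mathcal R\big(\Delta_*\mid p,s,A(\rho_{1,s}(n_*)\vee\rho_{2,s})\big)\le\gamma .$$

*Proof.* We may assume $p<\bar r$. Indeed, if $p\ge2$ then $r>2$. Since $\sigma>1/2$ and $a>-\sigma-1/4$, we have $\rho_{2,s}\lesssim\rho_{1,s}(n)$ for a moment order slightly below $2$, and the moment of that order is at most $v\vee1$. From now on, therefore,
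$$n^{-1/\vartheta+o(1)}\lesssim n^{-1/p'}.\tag{4.1}$$

Let $x=n$ for $\Delta_s$ and $x=n_*$ for $\Delta_*$. In both cases let $k_*$ be the largest power of two not exceeding $k_{1,s}(x)$. It belongs to $\mathcal K$ and grows at least like a positive power of $n$. The indices $j,k,l$ below are powers of two in $[1,k_*]$.

The sequence $\zeta_k$ is non-decreasing, because $\Lambda_{2k}\ge\Lambda_k/2$ and $2^{2\sigma}\geq2$. For each fixed $\eta>0$,
$$\zeta_k\lesssim k_*^{-\vartheta s}(k/k_*)^{2\sigma+1/2-\eta},\qquad\zeta_k\le n^{-1+o(1)}k^{2\sigma+1/2}.\tag{4.2}$$
For the first bound, note that $\ell_nk_*^{2\sigma+1/2}/x\asymp k_*^{-\vartheta s}$. Then use $\Lambda_k\lesssim(k_*/k)^\eta$ for $\Delta_s$, and $1+\sqrt{\Lambda_k/k}\lesssim(k_*/k)^\eta$ for $\Delta_*$. In particular, $1\le T_k\le n^2$ for large $n$.

Both tests have level at most $\gamma/2$. Let $f$ satisfy the moment and regularity constraints, and suppose that (3.1) with $\beta=\gamma/2$ fails for every component test. By Proposition 3.2, it suffices to deduce that $q(f-f_o)\lesssim\rho_{1,s}(x)\vee\rho_{2,s}$. Write $d=\tilde f-\tilde f_o$.

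For real $h\in L^1$ we use the seminorms
$$\mathcal E_k(h)^2=\int|\hat h(t)|^2e^{-t^2/k^2}dt=\sqrt\pi\,k\iint e^{-k^2(u-u')^2/4}h(u)h(u')\,du\,du'.$$
They increase with $k$ and satisfy $\mathcal E_k(h)\lesssim\|h\|_2\wedge\sqrt k\,\|h\|_1$. The double integral shows that
$$\mathcal E_l(h)\le\sqrt{l/j}\;\mathcal E_j(h)\qquad\text{if }h\ge0\text{ and }j\le l.\tag{4.3}$$
This is a form of Wiener's inequality for positive definite functions; see Shapiro (1975).

*Step 1: the damped difference.* We show that
$$\mathcal E_k(W_{T_k}d)\lesssim\zeta_k^{1/\vartheta}.\tag{4.4}$$
Put $T=T_k$ and $h=W_T(d*\tilde\varphi)$. For $V_k$ we have $\|\mu\|=\|h\|_{k,-1}$. Lemmas C.1 and C.4 give
$$\|\Sigma[g_o]\|_{HS}\lesssim\sqrt k\,\ell_nT^{2-\bar r},\qquad\|\Sigma[g_o]\|_{op}\lesssim\ell_nT^{2-\bar r}.$$
The identity in Lemma C.1, followed by Lemma C.2, gives
$$\|\Sigma[g-g_o]\|_{HS}^2=\frac{\pi k}2\|W_Th\|_{2k,-1}^2\le2\pi k\|W_Th\|^2_{k,-1}\lesssim kT^2\|\mu\|^2 .$$
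Now $\Sigma[g+g_o]=2\Sigma[g_o]+\Sigma[g-g_o]$. The failure of (3.1) therefore implies
$$\|\mu\|^2\lesssim k^{-2\sigma}\zeta_kT^{2-\bar r}+\frac{\Lambda_k\sqrt k\,T}n\|\mu\| .$$
Since $\sigma\ge1/2$, we have $k^{\sigma+1/2}\Lambda_k/n\le\zeta_k/\ell_n$. Solving the quadratic inequality yields
$$k^{2\sigma}\|\mu\|^2\lesssim\zeta_kT^{2-\bar r}+(\zeta_kT/\ell_n)^2=2\zeta_k^{2/\vartheta}.$$
Lemma C.3 now gives (4.4).

*Step 2: the intermediate tail.* For $2\le j\le l$ put $B_j=W_{T_{j/2}}-W_{T_j}$. Then $0\le B_j\le e^u-W_{T_j}$, so Lemma C.4 gives
$$\|B_j\tilde f_o\|_2\lesssim\ell_nT_j^{1-\bar r}=\zeta_j^{1/\vartheta}.$$
By (4.4),
$$\mathcal E_{j/2}(B_jd)\le\mathcal E_{j/2}(W_{T_{j/2}}d)+\mathcal E_j(W_{T_j}d)\lesssim\zeta_j^{1/\vartheta}.$$
Applying (4.3) separately to the non-negative functions $B_j\tilde f$ and $B_j\tilde f_o$, we obtain
$$\mathcal E_l(B_jd)\le\sqrt{2l/j}\,\big(\mathcal E_{j/2}(B_jd)+2\mathcal E_{j/2}(B_j\tilde f_o)\big)\lesssim\sqrt{l/j}\;\zeta_j^{1/\vartheta}.\tag{4.5}$$

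*Step 3: the far tail.* Let $F=\mathbb E_f\chi(\tilde Y)$ and $F_o=\mathbb E_{f_o}\chi(\tilde Y)$. By A3,
$$F_o\lesssim T_0^{-\bar r}(\log T_0)^{\kappa+1}\lesssim1/n.$$
Since $\chi^2\le\chi$, the failure of (3.1) for $V_0$ gives $(F-F_o)^2\lesssim(F+F_o)/n$. Hence $F\lesssim1/n$.

We have $\chi(u+y)\ge\chi(u)(1\wedge e^{2y})$, so independence gives $\mathbb E_f\chi(\tilde X)\lesssim1/n$. It also gives $\mathbb E_fe^{p\tilde X}\le v/\Phi(p)$. The same bounds hold under $f_o$, up to constants. Moreover,
$$0\le e^u-W_{T_1}(u)\le\frac{T_0^2}{T_1}\chi(u)+e^u\mathbb 1\{e^u>T_0\},\qquad\frac{T_0^2}{nT_1}=n^{-1/\vartheta+o(1)}.$$
Hölder's inequality for the last summand and (4.1) show that
$$\|(e^u-W_{T_1})d\|_1\lesssim n^{-1/p'}.\tag{4.6}$$

*Step 4: summation.* Write $e^u=W_{T_l}+\sum_{2\le j\le l}B_j+(e^u-W_{T_1})$. Then (4.4)–(4.6) give
$$\mathcal E_l(e^ud)\lesssim\sqrt l\,(Z_l+n^{-1/p'}),\qquad Z_l=\sum_{j\le l}j^{-1/2}\zeta_j^{1/\vartheta}.$$
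Let $k$ be the largest power of two not exceeding $k_*\wedge k_{2,s}$. Split the frequencies $|t|\le k$ dyadically and use the regularity constraint for $|t|>k$. By (2.1),
$$q^2(f-f_o)\lesssim k^{-2(s-a)}+n^{-2/p'}\sum_{l\le k}l^{2a+1}+\sum_{l\le k}l^{2a+1}Z_l^2 .$$
Since $k_{2,s}^{-2(s-a)}=n^{-2/p'}k_{2,s}^{2a+1}$, the first two terms are $\lesssim\rho^2_{1,s}(x)\vee\rho_{2,s}^2$. For the third term put $\theta=(2\sigma+1/2)/\vartheta$ and use (4.2).

- If $\theta>\frac12\vee(-a)$, choose $\theta'$ strictly between these two numbers. Then $Z_l\lesssim l^{-1/2}k_*^{-s}(l/k_*)^{\theta'}$, and the term is $\lesssim k_*^{-2(s-a)}\asymp\rho_{1,s}^2(x)$.
- If $\theta\le\frac12$, then $Z_l\le n^{-1/\vartheta+o(1)}\lesssim n^{-1/p'}$, and the term is $\lesssim\rho_{2,s}^2$.
- If $\frac12<\theta\le-a$, the term is at most $n^{-2/\vartheta+o(1)}\sum_{l\le k}l^{2(a+\theta)}\lesssim n^{-2/p'}\lesssim\rho_{2,s}^2$. ∎

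## 5 Lower bounds for the radius of testing

In this section we assume A1–A4, $1<p<r$ and $v>\mathbb E_{f_o}Y^{pb}$. Fix $\gamma\in(0,1)$, a density $\Psi\in C_c^\infty(0,1)$ and an integer $M\ge\sigma\vee s_2\vee|a|$.

The first construction moves a mass of order $1/n$ as far out as the moment condition permits. Without the weight, a mass of this order also produces the remainder term in the rate of Chhor and Carpentier (2021).

**Proposition 5.1** (Lower bound from the moment condition). *There is $A>0$ such that $\inf_\Delta\mathcal R(\Delta\mid p,s,A\rho_{2,s})\ge1-\gamma$ for all large $n$ and all $s\in[s_1,s_2]$.*

*Proof.* Let $\Psi_o$ be a smooth density with compact support in an interval where $\tilde f_o$ is bounded away from zero. Put $k=k_{2,s}$, $j=(\log n)/p$ and $h(u)=k\Psi(k(u-j))$. For small $\delta>0$ let
$$\tilde f=\tilde f_o+d,\qquad d=\frac\delta n(h-\Psi_o).$$
For large $n$ this defines $f\in\mathscr D$, and $\mathbb E_fY^{pb}\le\mathbb E_{f_o}Y^{pb}+\delta e^p\Phi(p)\le v$. We have
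$$|\widehat{e^uh}(t)|=n^{1/p}\Big|\int_0^1e^{(1+it)y/k}\Psi(y)dy\Big| .$$
The last modulus is at least $\cos1$ for $|t|\le k$, and it is $\lesssim\langle t/k\rangle^{-M-1}$ for all $t$. Therefore
$$\|e^ud\|_{1,s}\lesssim\delta(n^{-1/p'}k^{s+1/2}+n^{-1})\lesssim\delta,\qquad\|e^ud\|_{1,a}\gtrsim\delta\rho_{2,s},$$
where the second bound uses $n^{-1}=o(\rho_{2,s})$. By (2.1), $f$ lies in the alternative if $\delta$, and then $A$, are small enough. The total variation distance between the two laws of the sample is at most $\delta$, and we may take $\delta\le\gamma$. ∎

The second construction uses Ingster's random signs, in a window whose position depends on $r$.

**Proposition 5.2** (Lower bound from the tail of the null). *There is $A>0$ such that, for all large $n$,*
$$\inf_{s\in[s_1,s_2]}\inf_\Delta\mathcal R(\Delta\mid p,s,A\rho_{1,s}(n))\ge1-\gamma,\qquad\inf_\Delta\sup_{s\in[s_1,s_2]}\mathcal R(\Delta\mid p,s,A\rho_{1,s}(n_*))\ge1-\gamma .$$

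*Proof.* Let $x\in\{n,n_*\}$ and $k=k_{1,s}(x)$.

*Step 1: the alternatives.* Choose an interval $J$ as follows.

- If $r>2$, $J$ is a fixed compact interval, and $\tilde f_o$ is bounded away from zero on a neighbourhood of it.
- If $r=2$, $J=[j,2j]$ with $j=\eta\log n$. The constant $\eta>0$ is so small that $k^{-s}\le e^{-2r_1j}$ for all $s\in[s_1,s_2]$ and large $n$.
- If $r<2$, $J=[j,j+1]$ with $e^{(r-1)j}=k^s$.

Let $i$ range over the $N\asymp k|J|$ integers with $[i/k,(i+1)/k]\subset J$. For $\theta\in\mathbb R^N$ and small $\delta>0$ put
$$d_\theta(u)=B\sum_i\theta_ie^{-i/k}\Psi^{(M)}(ku-i),\qquad B=\delta k^{-s}|J|^{-1/2}.$$
For each fixed $z\in\mathbb R$, uniformly in $|m|\le M$,
$$\|e^{zu}d_\theta\|_{1,m}^2\asymp B^2k^{2m-1}\sum_i\theta_i^2e^{2(z-1)i/k}.\tag{5.1}$$
To see this, note that the summands of $d_\theta$ have disjoint supports. This gives the case $m=0$ and the upper bound for $m=M$. Next, $d_\theta=k^{-M}P^{(M)}$, where $P$ is the same sum with $\Psi$ in place of $\Psi^{(M)}$. Thus
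$$|\widehat{e^{zu}d_\theta}(t)|=k^{-M}|z+it|^M|\widehat{e^{zu}P}(t)|,$$
which gives the upper bound for $m=-M$. Hölder's inequality gives the intermediate upper bounds. The lower bounds follow from $\|\cdot\|_{1,0}^2\le\|\cdot\|_{1,m}\|\cdot\|_{1,-m}$.

Now let $\theta\in\{\pm1\}^N$. We have $\int d_\theta=0$, and the choice of $J$ ensures
$$|d_\theta(u)|\lesssim\delta k^{-s}e^{-u}\mathbb 1_J(u)\lesssim\delta\tilde f_o(u).$$
For small $\delta$, the density $\tilde f_o+d_\theta$ therefore defines an element of $\mathscr D$ satisfying the moment constraint. By (5.1), $\|e^ud_\theta\|_{1,m}\asymp\delta k^{m-s}$. Hence it belongs to $H_1(p,s,A\rho_{1,s}(x))$ if $\delta$ and $A/\delta$ are small.

*Step 2: the information.* Suppose that $\tilde f_o$ is bounded away from zero near a compact interval $I$. For $u=u'+y$ with $u'\in I$ and $y\in\mathcal S$, we have $\tilde g_o(u)\gtrsim\mathbb P(|\tilde U-y|\le\delta_0)$ for a fixed $\delta_0>0$. So A4(i) gives
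$$1/\tilde g_o(u)\lesssim e^{2x_-u}+e^{2x_+u},\qquad u\in I+\mathcal S.\tag{5.2}$$
The function $d_\theta*\tilde\varphi$ is supported in $J+\mathcal S$. For $z\in[0,1]\cup\{x_-,x_+\}$, Plancherel's identity and (5.1) give
$$\int e^{2zu}(d_\theta*\tilde\varphi)^2du\lesssim\|e^{zu}d_\theta\|^2_{1,-\sigma}\lesssim B^2k^{-2\sigma-1}|\theta|^2\max_{u\in J}e^{2(z-1)u}.\tag{5.3}$$

If $r>2$, we use (5.2) with $I=J$. If $r\le2$, we use instead
$$1/\tilde g_o(u)\lesssim e^{2x_-u}+e^{rj/2}+j^{-\kappa}e^{ru},\qquad u\in J+\mathcal S.$$
For $u\ge u_0$ this follows from A4(ii), on distinguishing $u\le j/2$ from $u>j/2$. For $u<u_0$ it follows from (5.2) with $I=[u_0+1,u_0+1+|y_0|]$ and a fixed $y_0\in\mathcal S$. Indeed, since $\mathcal S$ is an interval, $I+\mathcal S$ contains all points of $J+\mathcal S$ below $u_0$.

Apply (5.3) with $z=x_\pm$ if $r>2$, and with $z=x_-,0,r/2$ if $r\le2$. This gives
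$$\int\frac{(d_\theta*\tilde\varphi)^2}{\tilde g_o}\le\lambda|\theta|^2,\qquad\lambda\asymp B^2k^{-2\sigma-1}\cdot\begin{cases}1,&r>2,\\j^{-\kappa}e^{(r-2)j},&r\le2.\end{cases}$$
For $r<2$ we have $e^{(r-2)j}=k^{(2-\vartheta)s}$, and for $r=2$ we have $|J|^{-1/2}j^{-\kappa}\asymp1/\ell_n$. In all three cases,
$$n\lambda\sqrt N\lesssim\frac{\delta^2n}{\ell_nk^{\vartheta s+2\sigma+1/2}}=\frac{\delta^2n}x.\tag{5.4}$$

*Step 3: second moments.* Let $\mathcal L_s$ be the likelihood ratio of the sample with respect to the null, averaged over $\theta\in\{\pm1\}^N$. Mark the quantities belonging to a second regularity $s'$ by a prime. Define the matrix $G$ by
$$\theta^\top G\theta'=\int\frac{(d_\theta*\tilde\varphi)(d'_{\theta'}*\tilde\varphi)}{\tilde g_o}.$$
By the Cauchy–Schwarz inequality, $\|G\|_{op}^2\le\lambda\lambda'$. Also $\operatorname{rank}G\le N\wedge N'$. So (5.4) gives $n\|G\|_{op}\to0$ and
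$$n^2\|G\|_{HS}^2\lesssim\delta^4\,\frac{n^2}{x^2}\Big(\frac{N\wedge N'}{N\vee N'}\Big)^{1/2}.\tag{5.5}$$
Because $\cosh y\le e^{y^2/2}$, we may replace first $\theta$ and then $\theta'$ by standard normal vectors in the bound
$$\mathbb E_{f_o}\mathcal L_s\mathcal L_{s'}=\mathbb E(1+\theta^\top G\theta')^n\le\mathbb Ee^{n\theta^\top G\theta'}\le\det(\mathrm{Id}-n^2GG^\top)^{-1/2}\le e^{n^2\|G\|_{HS}^2}.$$
For any mixture with likelihood ratio $\mathcal L$, the two error probabilities of any test sum to at least $1-\frac12(\mathbb E_{f_o}\mathcal L^2-1)^{1/2}$.

For $x=n$ we get $\mathbb E_{f_o}\mathcal L_s^2\le e^{C\delta^4}$. This proves the first claim.

For $x=n_*$, let $\mathcal L$ be the average of $\mathcal L_s$ over $H=\lfloor\sqrt{\log n}\rfloor$ equally spaced points of $[s_1,s_2]$. Distinct points satisfy $|\log(N/N')|\gtrsim\sqrt{\log n}$, so for them the right-hand side of (5.5) tends to zero uniformly. Hence
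$$\mathbb E_{f_o}\mathcal L^2\le H^{-1}(\log n)^{C\delta^4}+1+o(1).$$
This tends to $1$ if $C\delta^4<1/2$, which proves the second claim. ∎

## 6 Minimax radius and the cost of adaptation

**Theorem 6.1.** *Assume A1–A4. Let $1<p<r$, $v>\mathbb E_{f_o}Y^{pb}$ and $\gamma\in(0,1)$. Put*
$$\rho_s=\rho_{1,s}(n)\vee\rho_{2,s},\qquad\rho_s^*=\rho_{1,s}\big(n/\sqrt{\log\log n}\big)\vee\rho_{2,s}.$$
*There are $0<\underline A\le\overline A<\infty$ such that the following hold for all large $n$.*

*(i) For every $s\in[s_1,s_2]$,*
$$\mathcal R(\Delta_s\mid p,s,\overline A\rho_s)\le\gamma,\qquad\inf_\Delta\mathcal R(\Delta\mid p,s,\underline A\rho_s)\ge1-\gamma .$$

*(ii) For unknown regularity,*
$$\sup_{s\in[s_1,s_2]}\mathcal R(\Delta_*\mid p,s,\overline A\rho_s^*)\le\gamma,\qquad\inf_\Delta\sup_{s\in[s_1,s_2]}\mathcal R(\Delta\mid p,s,\underline A\rho_s^*)\ge1-\gamma .$$

*Proof.* The upper bounds are Proposition 4.2. The lower bound in (i) combines Propositions 5.1 and 5.2. For (ii), use Proposition 5.1 if $\rho_s^*=\rho_{2,s}$ for some $s$, and Proposition 5.2 otherwise. ∎

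The squared minimax radius is thus the larger of the applicable entries of Tables 1 and 2.

| Tail of the null | $\rho_{1,s}^2(n)$ |
|---|---|
| $r>2$ | $n^{-4(s-a)/(4s+4\sigma+1)}$ |
| $r=2$ | $\big((\log n)^{\kappa+1/2}/n\big)^{4(s-a)/(4s+4\sigma+1)}$ |
| $1<r<2$ | $n^{-4(s-a)/(2sr/(r-1)+4\sigma+1)}$ |

*Table 1. The term governed by the null.*

| Separation norm | Order of $\rho_{2,s}^2$ |
|---|---|
| $a>-1/2$ | $n^{-(1-1/p)\,4(s-a)/(2s+1)}$ |
| $a=-1/2$ | $n^{-2(1-1/p)}\log n$ |
| $a<-1/2$ | $n^{-2(1-1/p)}$ |

*Table 2. The term governed by the alternative.*

Comparing exponents gives the exact range of validity of the rate of JN.

**Corollary 6.2.** *Under the assumptions of Theorem 6.1, let $a>-1/2$. The squared minimax radius has order $n^{-4(s-a)/(4s+4\sigma+1)}$ if and only if*
$$r>2\qquad\text{and}\qquad p\ge\frac{4s+4\sigma+1}{2s+4\sigma}.$$

The threshold for $p$ is smaller than $2$. Adaptation is free whenever Table 2 gives the slower power of $n$. For $p=1$, the proof of Proposition 5.1 applies with $k=1$ and shows that the radius does not tend to zero.

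**Illustration 6.3** (Multiplicative censoring). Let $U$ be uniform on $(0,1)$, $c=1/2$ and $\mathrm w=1$. Then $q$ is the ordinary $L^2$-norm and $\sigma=1$. Since $\mathbb EY^{2b}=\mathbb EY^{-1}=\infty$, neither the results of JN nor Proposition 4.1 apply.

Let $f_o$ be a Gamma density with shape $\nu>1/2$. As $y\to0$, the density $g_o(y)=\int_y^\infty f_o(x)x^{-1}dx$ has order $y^{\nu-1}$, $\log(1/y)$ or $1$, according as $\nu<1$, $\nu=1$ or $\nu>1$. Thus A1–A4 hold with $(r,\kappa)=(2\nu,0)$, $(2,1)$ or $(2,0)$. For $1<p<r$, the squared minimax radius is the larger of $n^{-(1-1/p)4s/(2s+1)}$ and, respectively,
$$n^{-\frac{4s}{4\nu s/(2\nu-1)+5}},\qquad\Big(\frac{(\log n)^{3/2}}n\Big)^{\frac{4s}{4s+5}},\qquad\Big(\frac{(\log n)^{1/2}}n\Big)^{\frac{4s}{4s+5}}.$$
The middle case is that of an exponential null.

Theorem 6.1 concerns orders in the ordinary smooth scale. For supersmooth errors or alternatives, we claim only the upper bound of Proposition 4.1.

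## Appendix

### A Auxiliary results

Let $\varepsilon_i,\varepsilon_j'$ be independent uniform signs. For $L\ge2$, let $\mathcal B_L$ be the set of vectors $x$ with $|x|_\infty\le1$ and $|x|_2^2\le L$. The following is a consequence of the upper moment bound of Latała (1999), specialised to signs.

**Proposition A.1.** *There is an absolute constant $C$ such that every finite real matrix $(a_{ij})$ satisfies*
$$\Big(\mathbb E\Big|\sum_{i,j}a_{ij}\varepsilon_i\varepsilon_j'\Big|^L\Big)^{1/L}\le C\sqrt L\Big(\sum_{i,j}a_{ij}^2\Big)^{1/2}+C\sup_{x,y\in\mathcal B_L}\sum_{i,j}a_{ij}x_iy_j .$$

The next statement combines symmetrisation and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).

**Proposition A.2.** *Let $G_i$ be finitely many independent integrable vectors in a separable Hilbert space, and let $\Theta$ be a bounded subset of that space. If $h\colon\mathbb R\to\mathbb R$ is $1$-Lipschitz with $h(0)=0$, then*
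$$\mathbb E\sup_{\theta\in\Theta}\Big|\sum_i\big(h(\langle G_i,\theta\rangle)-\mathbb Eh(\langle G_i,\theta\rangle)\big)\Big|\le4\,\mathbb E\sup_{\theta\in\Theta}\Big|\sum_i\varepsilon_i\langle G_i,\theta\rangle\Big| .$$

### B Proofs for Section 3

The first lemma uses an argument familiar from robust mean estimation; compare Lugosi and Mendelson (2021).

**Lemma B.1.** *For at most $n$ i.i.d. square-integrable vectors $G_i$ and a bounded set $\Theta$,*
$$\mathbb E\sup_{\theta\in\Theta,\,x\in\mathcal B_L}\sum_ix_i\langle G_i,\theta\rangle\le\sqrt{nL}\,\sup_{\theta\in\Theta}\big(\mathbb E\langle G_1,\theta\rangle^2\big)^{1/2}+4\,\mathbb E\sup_{\theta\in\Theta}\Big|\sum_i\varepsilon_i\langle G_i,\theta\rangle\Big| .$$

*Proof.* For $t>0$ put $h(z)=\sup_{|y|\le1}(yz-ty^2)$. This function is $1$-Lipschitz, and $0\le h(z)\le z^2/(4t)$. For $x\in\mathcal B_L$ we have $\sum_ix_iz_i\le tL+\sum_ih(z_i)$. Take $z_i=\langle G_i,\theta\rangle$, centre the last sum and apply Proposition A.2. The deterministic part is at most $tL+n\sup_\theta\mathbb E\langle G_1,\theta\rangle^2/(4t)$. Minimise over $t$. ∎

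**Lemma B.2.** *Let $D_1,\dots,D_n$ be i.i.d. and square-integrable, with $\Sigma=\mathbb E\,D_1\otimes D_1$. For $L\ge2$ and an absolute constant $C$,*
$$\mathbb E\Big(\mathbb E_\varepsilon\Big|\sum_{i\ne j}\varepsilon_i\varepsilon_j\langle D_i,D_j\rangle\Big|^L\Big)^{1/L}\le Cn\big(\sqrt L\,\|\Sigma\|_{HS}+L\|\Sigma\|_{op}\big).$$

*Proof.* The sum over $i\neq j$ is four times the average, over all $I\subset\{1,\dots,n\}$, of the sum over $i\in I$ and $j\notin I$. By Minkowski's inequality it suffices to treat a fixed $I$. Apply Proposition A.1 to $a_{ij}=\langle D_i,D_j\rangle$. Its first term has the required size, because $\mathbb Ea_{ij}^2=\|\Sigma\|_{HS}^2$.

For the second term, condition on $(D_j)_{j\notin I}$ and apply Lemma B.1 with $\Theta=\{\sum_jy_jD_j:y\in\mathcal B_L\}$. This gives
$$\mathbb E\sup_{x,y\in\mathcal B_L}\sum_{i,j}a_{ij}x_iy_j\le\sqrt{nL}\;\mathbb E\sup_{y\in\mathcal B_L}\Big\|\sum_jy_j\Sigma^{1/2}D_j\Big\|+4\sqrt L\;\mathbb E\Big(\sum_j\Big(\sum_i\varepsilon_ia_{ij}\Big)^2\Big)^{1/2}.$$
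The last expectation is at most $n\|\Sigma\|_{HS}$. The vectors $\Sigma^{1/2}D_j$ have second moment operator $\Sigma^2$. Lemma B.1, applied to them with $\Theta$ the unit ball, bounds the other expectation by $\sqrt{nL}\,\|\Sigma\|_{op}+4\sqrt n\,\|\Sigma\|_{HS}$. ∎

### C Proofs for Section 4

**Lemma C.1** (Second moment operators). *Let $u$ be a non-zero multiple of $\log y$. Let $V(y)(t)=W(u)\lambda(t)e^{itu}$, where $W\ge0$, $\lambda\in L^2\cap L^\infty$ and $|\lambda|$ is even. Given a signed density $h$, let $\nu\in L^1$ be $W^2$ times the corresponding density in the variable $u$. With $K$ the Fourier transform of $|\lambda|^2$,*
$$\|\Sigma[h]\|_{op}\le2\pi\|\lambda\|_\infty^2\|\nu\|_\infty,$$
$$\|\Sigma[h]\|_{HS}^2=\iint K(u-u')^2\nu(u)\nu(u')\,du\,du'\le2\pi\|\lambda\|_4^4\|\nu\|_2^2 .$$

*Proof.* For $\xi\in L^2$ we have $|\langle\Sigma[h]\xi,\xi\rangle|\le\int|\widehat{\lambda\bar\xi}|^2|\nu|$. Plancherel's identity gives the first bound. The identity follows from $\langle V(y),V(y')\rangle=W(u)W(u')K(u-u')$. Young's inequality bounds the double integral by $\|K\|_2^2\|\nu\|_2^2$, and $\|K\|_2^2=2\pi\|\lambda\|_4^4$. ∎

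Put $\omega_T(u)=T/(T+e^u)$. Then $W_T=e^u\omega_T=T(1-\omega_T)$ and $1/W_T=e^{-u}+T^{-1}$.

**Lemma C.2** (Multipliers). *For each $m\in\mathbb R$, multiplication by $\omega_T$ and by $1-\omega_T$ is bounded for $\|\cdot\|_{k,m}$, uniformly in $k\ge1$ and $T>0$.*

*Proof.* After the substitution $u\mapsto u/k$, the claim concerns multiplication by $\omega_T(\cdot/k)$ on the Sobolev space $H^m$. This function and each of its derivatives are bounded uniformly in $k\ge1$ and $T>0$. The Leibniz rule gives the claim for integers $m\ge0$. Interpolation and duality give the other cases. ∎

**Lemma C.3** (Deconvolution with a damped weight). *Assume A1 and A2. Uniformly in real $d\in L^1$, $k\ge1$ and $T>0$,*
$$\mathcal E_k(W_Td)\lesssim k^\sigma\|W_T(d*\tilde\varphi)\|_{k,-1}.$$

*Proof.* Let $\xi\in C_c^\infty(\mathbb R)$ and $Q(z)=\int e^{-zu}W_T(u)\xi(u)du$. The function $Q$ is entire and decays rapidly in vertical strips. By A2, $1/\Phi$ is continuous on $0\le\operatorname{Re}z\le1$, analytic in the interior, and of polynomial growth. By Cauchy's theorem,
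$$F(u)=\frac1{2\pi}\int e^{(x+it)u}\frac{Q(x+it)}{\Phi(x+it)}\,dt$$
does not depend on $x\in[0,1]$. Taking $x=0$ shows that $F$ is bounded and that $\mathbb EF(u+\tilde U)=W_T(u)\xi(u)$. With $\psi=F/W_T=e^{-u}F+F/T$, Fubini's theorem gives
$$\int W_Td\,\xi=\int(d*\tilde\varphi)F=\int W_T(d*\tilde\varphi)\,\psi .$$
Use $x=1$ for $e^{-u}F$ and $x=0$ for $F/T$. This yields
$$\hat\psi(t)=\frac{\widehat{\omega_T\xi}(t)}{\Phi(1-it)}+\frac{\widehat{(1-\omega_T)\xi}(t)}{\Phi(-it)}.$$
Since $\langle t\rangle\le k\langle t/k\rangle$, A2 and Lemma C.2 imply $\|\psi\|_{k,1}\lesssim k^\sigma\|\xi\|_{k,\sigma+1}$. Consequently
$$\Big|\int W_Td\,\xi\Big|\lesssim k^\sigma\|W_T(d*\tilde\varphi)\|_{k,-1}\|\xi\|_{k,\sigma+1}.$$
As $C_c^\infty$ is dense in $H^{\sigma+1}$, duality gives $\|W_Td\|_{k,-\sigma-1}\lesssim k^\sigma\|W_T(d*\tilde\varphi)\|_{k,-1}$. Finally, $\mathcal E_k\lesssim\|\cdot\|_{k,-\sigma-1}$. ∎

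**Lemma C.4** (Tail of the null). *Assume A1–A3. For $n\ge3$ and $1\le T\le n^2$,*
$$\|W_T^2\tilde g_o\|_2+\|W_T^2\tilde g_o\|_\infty\lesssim\ell_nT^{2-\bar r},\qquad\|(e^u-W_T)\tilde f_o\|_2\lesssim\ell_nT^{1-\bar r}.$$

*Proof.* We have $W_T\le e^u\wedge T$ and $0\le e^u-W_T\le e^u\wedge(e^{2u}/T)$. By A1, $e^u\tilde f_o$ and $e^u\tilde\varphi$ lie in $L^1\cap L^2$. Their convolution $e^u\tilde g_o$ therefore lies in $L^2\cap L^\infty$. So the range $u\le u_0$ contributes $O(1)$ to the first bound and $O(1/T)$ to the second.

For $u\ge u_0$, A3 bounds both $W_T^2\tilde g_o$ and $T(e^u-W_T)\tilde f_o$ by a multiple of
$$u^\kappa e^{(2-r)u}(1\wedge Te^{-u}).$$
The $L^2$- and $L^\infty$-norms of this function on $[u_0,\infty)$ are $O(1)$ if $r>2$, $O((1+\log T)^{\kappa+1/2})$ if $r=2$, and $O(T^{2-r})$ if $r<2$. ∎
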